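\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,left=3cm,right=3cm,top=2.5cm,bottom=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cb}{\mathrm{C}_{\rm b}}
\newcommand{\UCb}{\mathrm{UC}_{\rm b}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[Viscosity Solutions without Convexity]{Viscosity Solutions to Abstract Cauchy Problems via Monotone Semigroups without Convexity}
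\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study when the orbits of a monotone semigroup on a locally convex vector lattice are viscosity solutions to the Cauchy problem for its generator. Fuchs and Nendel obtained the viscosity inequalities under a generalized convexity condition. We prove that, for each orbit of an arbitrary monotone semigroup and each positive continuous functional, they hold outside a countable set of times. We give conditions, weaker than theirs, under which this set is empty. On spaces of bounded continuous functions over a complete metric space, we obtain a characterization. If the orbits are norm continuous and the pointwise generator is jointly continuous on a space of test functions containing constants and bump functions, then all orbits are viscosity solutions if and only if the difference quotients of the test functions converge uniformly on compacts. No regularity with respect to the initial value is needed. Pointwise convergence suffices for quasi-contractions, but we show that it does not suffice for Lipschitz constant $1+\eps$.
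\end{abstract}

\maketitle

\section{Introduction}

In this work, we ask how much of the viscosity property of a nonlinear semigroup is due to monotonicity alone. Given a monotone semigroup $S$ on a locally convex vector lattice $X$, with generator $L$ taken in a larger lattice $Y$, we consider the orbit $u(t)=S(t)u_0$ as a candidate solution to
\begin{equation}\label{eq:cauchy}
u'(t)=Lu(t)\quad\text{for }t>0,\qquad u(0)=u_0.
\end{equation}
Fuchs and Nendel \cite{FN} introduced a notion of viscosity solution for \eqref{eq:cauchy} in which a test function touches $u$ at a time $t$ and a positive functional $\mu\in Y'$. Their main result, \cite[Theorem 3.1]{FN}, gives the viscosity inequalities if $S(t)0\geq0$ and $S$ is $K$-convex for a strongly right-continuous family $K$, cf.\ Definition \ref{def:K}. It unifies earlier results for sublinear and convex semigroups \cite{DKN,NR,GNR}. However, $K$-convexity already fails for simple equations with extinction in finite time, see Section \ref{sec:hilbert}.

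Other axiomatic approaches also restrict the dependence of $S(t)f$ on $f$. Alvarez, Guichard, Lions, and Morel \cite{AGLM} and Biton \cite{Bi} consider local semigroups over $\R^d$ and impose a regularity axiom that controls $S(t)(f+\lambda g)-S(t)f-\lambda g$. From it, they also derive the existence of the generator, a question that we do not address. Fleming and Soner \cite[Chapter II]{FS} postulate the convergence of difference quotients along time-dependent test functions, and the consistency condition of Barles and Souganidis \cite{BS91} involves, in addition, a perturbation by constants. The use of viscosity solutions to identify control semigroups goes back to Lions and Nisio \cite{LN}. Recently, Park, Criens, and Park \cite{PCP} characterized upper bounds on the generator of a local sublinear sub-Markov semigroup in finite dimensions through domination by the greatest viscosity subsolution.

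Our first result, Theorem \ref{thm:lattice}, is set in the framework of \cite{FN}. For \emph{every} monotone semigroup, every orbit, and every $\mu$, the viscosity inequalities hold at all but countably many times, and the exceptional set does not depend on the test function. Any countable set can occur. It is empty under the hypotheses of \cite{FN}, even without the condition $S(t)0\geq0$. We also treat semigroups that are contractive up to an error, at functionals which are derivatives of the underlying seminorm and under a directional continuity condition on $L$. For these, we find the optimal bound for the error in the viscosity inequalities.

Our second result, Theorem \ref{thm:function}, concerns bounded continuous functions on a complete metric space, for instance, a Hilbert space. It requires a space $Z$ of test functions containing constants and bump functions, cf.\ Assumption \ref{ass:F}. For semigroups with norm continuous orbits, it replaces $K$-convexity by a condition that is \emph{necessary and sufficient}. In particular, if $(f,x)\mapsto Lf(x)$ is defined and continuous for $f\in Z$, then all orbits are viscosity solutions exactly when $(S(h)f-f)/h\to Lf$ uniformly on compacts for each fixed $f\in Z$. Sufficiency also holds for orbits that are continuous in the mixed topology. The operators $S(t)$ need not be convex, continuous, local, or compatible with the addition of constants, and no uniformity in $f$ is required.

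For contraction semigroups, pointwise convergence is enough in this statement, and one might expect the same in general. Theorem \ref{thm:counter} shows that this is false. For each $\eps>0$, we construct a monotone $(1+\eps)$-Lipschitz semigroup over the circle whose pointwise generator equals $1$ on all H\"older continuous functions, while none of its orbits is a viscosity solution to $u'=1$.

The proofs draw on several classical ideas. The countable exceptional set comes from G.\,C.\ Young's theorem on Dini derivatives \cite{Yo}. The contractive case adapts the accretive operator method, cf.\ \cite{Be,Ev,CEL}, in which one compares with a fixed element of the domain and differentiates the norm. Theorem \ref{thm:function} is a barrier argument, in the spirit of \cite{BS98}. To carry it out without compactness, we iterate the variational principle of Deville, Godefroy, and Zizler \cite{DGZ} backwards in time.

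Section \ref{sec:setup} collects the definitions and auxiliary results. The two main theorems are stated and proved in Section \ref{sec:main}. In Section \ref{sec:examples}, we apply them to equations on Hilbert spaces and to semigroups on $L^q$, and we construct the examples that show their sharpness.

\section{Setup and preliminaries}\label{sec:setup}

We work in the setting of \cite{FN}. Thus, $Y$ is a vector lattice and $X\subset Y$ is a sublattice. They carry Hausdorff topologies $\tau_Y$ and $\tau_X$, each generated by lattice seminorms, such that the inclusion $X\to Y$ is continuous. We write $Y'$ for the topological dual of $Y$ and $Y'_+$ for the set of its positive elements.

\begin{definition}[Monotone semigroup and generator]
A \emph{monotone semigroup} is a family $S=(S(t))_{t\geq0}$ of order preserving maps $X\to X$ with $S(0)=\mathrm{id}$ and $S(t+s)=S(t)S(s)$ for all $s,t\geq0$. Its \emph{orbits} are the functions $t\mapsto S(t)u_0$ with $u_0\in X$. Its \emph{generator} is given by
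\[
Lf:=\lim_{h\downarrow0}\frac{S(h)f-f}{h}
\]
on the set $D(L)$ of all $f\in X$ for which this limit exists in $(Y,\tau_Y)$.
\end{definition}

From now on, $S$ is a monotone semigroup with generator $L$. A \emph{test function} is a differentiable map $\varphi\colon(0,\infty)\to X$. It \emph{touches $u$ from above at} $(t,\mu)\in(0,\infty)\times Y'_+$ if $\varphi(s)\geq u(s)$ for all $s>0$ and $\mu\varphi(t)=\mu u(t)$. Touching from below is defined by reversing the inequality. We phrase the solution concept of \cite[Definition 2.10]{FN} in a quantitative way.

\begin{definition}[Defect and viscosity solution]
Let $u\colon[0,\infty)\to X$, $t>0$, $\mu\in Y'_+$, and $f\in D(L)$. The \emph{defect} $\Delta_u(t,\mu,f)$ is the least $c\in[0,\infty]$ such that every test function with $\varphi(t)=f$ satisfies
\begin{align*}
\mu\varphi'(t)&\leq\mu Lf+c\quad\text{if it touches $u$ from above at }(t,\mu),\\
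\mu\varphi'(t)&\geq\mu Lf-c\quad\text{if it touches $u$ from below at }(t,\mu).
\end{align*}
For $D\subset D(L)$ and $M\subset Y'_+$, the function $u$ is a \emph{$D$-$M$-viscosity solution} to $u'=Lu$ if it is continuous and $\Delta_u=0$ on $(0,\infty)\times M\times D$.
\end{definition}

\begin{definition}[$K$-convexity, cf.\ \cite{FN}]\label{def:K}
Let $K=(K(t))_{t\geq0}$ be a family of maps $X\to Y$. The semigroup $S$ is \emph{$K$-convex} if
\[
S(t)\big(\lambda f+(1-\lambda)g\big)\leq\lambda S(t)f+(1-\lambda)K(t)g
\]
for all $t\geq0$, $f,g\in X$, and $\lambda\in[0,1]$. The family $K$ is \emph{strongly right-continuous} if $K(h_n)g_n\to g$ in $Y$ whenever $0<h_n\to0$ and $g_n\to g$ in $X$.
\end{definition}

\begin{remark}\label{rem:basic}\leavevmode
\begin{enumerate}[a)]
\item The proof of \cite[Theorem 3.1]{FN} shows that the defect vanishes. Continuity of the orbit is a separate matter and does not follow from the hypotheses made there. Indeed, they hold with $K=S$ for the shift $S(t)f=f(\cdot+t)$ on the bounded right-continuous functions on $\R$, with the supremum norm on $X$ and pointwise convergence on $Y=\R^{\R}$, but the orbit of $1_{[0,\infty)}$ is not even $\tau_Y$-continuous. We therefore keep the two properties apart.
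\item The \emph{reflected semigroup} $\widetilde S(t)f:=-S(t)(-f)$ is monotone and has the generator $f\mapsto-L(-f)$. Passing from $S,u,\varphi$ to $\widetilde S,-u,-\varphi$ exchanges the two viscosity inequalities.
\end{enumerate}
\end{remark}

\begin{definition}[Contractivity up to an error]
Let $p$ be a seminorm on $X$, not necessarily continuous, and $\rho\colon[0,\infty)\to[0,\infty)$ be nondecreasing. We call $S$ \emph{$(p,\rho)$-contractive} if
\[
p\big(S(t)f-S(t)g\big)\leq p(f-g)+t\rho\big(p(f-g)\big)\quad\text{for all }t\in[0,1]\text{ and }f,g\in X.
\]
We say that $k\in X$ \emph{exposes} $\nu\in Y'$ if $p(k)=1$ and
\[
\frac{p(k+h_ng_n)-1}{h_n}\to\nu g\quad\text{whenever }0<h_n\to0\text{ and }g_n\to g\text{ in }X.
\]
A pair $(f,\nu)\in D(L)\times Y'$ is \emph{$p$-regular} if $\nu$ is exposed by some $k\in X$ such that $f+\lambda k\in D(L)$ for small $|\lambda|$ and $\nu L(f+\lambda k)\to\nu Lf$ as $\lambda\to0$.
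\end{definition}

If $S$ is quasi-contractive, i.e., $p(S(t)f-S(t)g)\leq e^{ct}p(f-g)$ for some $c\geq0$, we may take $\rho(r)=(e^c-1)r$, so that $\rho(0+)=0$.

For $f\in D(L)$ and sequences $0<h_n\to0$ and $g_n\to g$ in $X$, let
\begin{equation}\label{eq:Rn}
R_n:=\frac{S(h_n)(f+h_ng_n)-f}{h_n}-g-Lf.
\end{equation}
For $\nu\in Y'$, we denote by $\Theta_f(\nu)$ the supremum of $\limsup_{n\to\infty}|\nu R_n|$ over all such sequences. Part a) of the next lemma isolates the argument used in \cite{FS,FN}.

\begin{lemma}\label{lem:theta}
Let $f\in D(L)$, $\mu\in Y'_+$, and $\nu\in Y'$.
\begin{enumerate}[a)]
\item Every orbit $u$ satisfies $\Delta_u(t,\mu,f)\leq\Theta_f(\mu)$ for all $t>0$.
\item If $S$ is $K$-convex with $K$ strongly right-continuous, then $\Theta_f(\mu)=0$.
\item If $S$ is $(p,\rho)$-contractive and $(f,\nu)$ is $p$-regular, then $\Theta_f(\nu)\leq\rho(0+)$.
\end{enumerate}
\end{lemma}

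\begin{proof}
a) Let $\varphi$ touch $u$ from above at $(t,\mu)$ with $\varphi(t)=f$. Take $h_n\in(0,t)$ with $h_n\to0$ and put $g_n:=(\varphi(t-h_n)-f)/h_n$, so that $g_n\to-\varphi'(t)$. By monotonicity,
\[
\mu f=\mu S(h_n)u(t-h_n)\leq\mu S(h_n)(f+h_ng_n).
\]
This means that $\mu\varphi'(t)-\mu Lf\leq\mu R_n$. If $\varphi$ touches from below, both inequalities are reversed.

b) Let $h\in(0,1)$ and $g\in X$. Applying $K$-convexity to
\[
f+hg=(1-h)f+h(f+g)\quad\text{and}\quad f=\tfrac1{1+h}(f+hg)+\tfrac h{1+h}(f-g)
\]
yields
\[
S(h)f-K(h)(f-g)\leq\frac{S(h)(f+hg)-S(h)f}{h}\leq K(h)(f+g)-S(h)f.
\]
Now, replace $(h,g)$ by $(h_n,g_n)$. Since $f\in D(L)$, we have $S(h_n)f\to f$ in $Y$, so that both outer terms tend to $g$ in $Y$. As $\mu$ is positive and $(S(h_n)f-f)/h_n\to Lf$, we get $\mu R_n\to0$.

c) Let $k$ be as in the definition of $p$-regularity. The triangle inequality gives $\nu\leq p$ on $X$, and differentiating $p$ in the direction $k$ gives $\nu k=1$. Fix a small $\lambda>0$. Then,
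\[
p\big((f+h_ng_n)-(f-\lambda k)\big)=\lambda p\big(k+\tfrac{h_n}{\lambda}g_n\big)=\lambda+h_n\nu g+o(h_n),
\]
which is eventually less than $2\lambda$. Therefore,
\begin{align*}
\nu S(h_n)(f+h_ng_n)&\leq\nu S(h_n)(f-\lambda k)+\lambda+h_n\nu g+h_n\rho(2\lambda)+o(h_n)\\
&=\nu f+h_n\big(\nu L(f-\lambda k)+\nu g+\rho(2\lambda)\big)+o(h_n).
\end{align*}
Letting first $n\to\infty$ and then $\lambda\downarrow0$, we find $\limsup_n\nu R_n\leq\rho(0+)$. Since $-k$ exposes $-\nu$, the same holds for $-\nu$.
\end{proof}

The following lemma is due to Young \cite{Yo}. We include its short proof.

\begin{lemma}\label{lem:young}
For every function $w\colon(0,\infty)\to\R$, the set
\[
N(w):=\bigg\{t>0\,\bigg|\,\limsup_{h\downarrow0}\frac{w(t+h)-w(t)}h<\liminf_{h\downarrow0}\frac{w(t)-w(t-h)}h\bigg\}
\]
is countable.
\end{lemma}

\begin{proof}
Each $t\in N(w)$ is a strict local maximum point of $s\mapsto w(s)-qs$ for some rational $q$. It is therefore the unique maximizer of this function on some interval with rational endpoints, and is determined by three rational numbers.
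\end{proof}

We now turn to spaces of continuous functions. The next assumption is in force for the remainder of this section, and later only where it is mentioned.

\begin{assumption}\label{ass:F}
Let $(E,d)$ be a nonempty complete metric space, $Y=\R^E$ with the pointwise order and topology, and $M=\{\delta_x\,|\,x\in E\}$. We assume the following.
\begin{enumerate}[(i)]
\item $X\subset\Cb(E)$, and $\tau_X$-convergent sequences are uniformly bounded and converge uniformly on compact sets.
\item $Z\subset X$ is a linear subspace that contains the constants and is a Fr\'echet space for a topology at least as fine as that of uniform convergence.
\item For each $r>0$, there is a bounded family $(b_{y,r})_{y\in E}$ in $Z$ with $0\leq b_{y,r}\leq1$, $b_{y,r}(y)=1$, and $b_{y,r}(x)=0$ for $d(x,y)\geq r$.
\end{enumerate}
\end{assumption}

Condition (i) holds for the supremum norm and for the mixed topology. Examples for $Z$ are $\Cb^\infty(\R^d)$, the space $\UCb^2(H)$ over a Hilbert space $H$, and the bounded Lipschitz functions on any $E$.

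We fix a complete translation invariant metric for $Z$ and write $|z|_Z$ for the distance from $z$ to $0$. Adding the supremum norm to it, we may assume that $\|z\|_\infty\leq|z|_Z$. By (iii), $\sup_{y\in E}|\lambda b_{y,r}|_Z\to0$ as $\lambda\to0$. By (i), if $u\colon[0,\infty)\to X$ is continuous, then $u(s,y):=u(s)(y)$ is jointly continuous and bounded on $[0,T]\times E$ for all $T>0$.

\begin{definition}[Upper and lower generator]
For $f\in X$ and $x\in E$, let
\[
\overline Lf(x):=\inf_{r>0}\,\sup\bigg\{\frac{(S(h)f)(y)-f(y)}h\,\bigg|\,0<h\leq r,\ d(y,x)\leq r\bigg\}\in[-\infty,\infty].
\]
We define $\underline Lf(x)$ by exchanging $\inf$ and $\sup$.
\end{definition}

Upper generators of this kind appear in \cite{BDKN,PCP}. Note that $f$ is kept fixed in the limit. For $f\in D(L)$, we have $\overline Lf=\underline Lf=Lf$ if and only if the continuous functions $(S(h)f-f)/h$ converge uniformly on compacts.

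A function on a metric space has a \emph{strong maximum} at a point if it attains its supremum there and every maximizing sequence converges to this point. We need the variational principle of \cite{DGZ} for Fr\'echet spaces, where the original proof applies.

\begin{lemma}\label{lem:dgz}
Let $W\in\Cb(E)$. Then, $W-z$ has a strong maximum for all $z$ in a dense subset of $Z$.
\end{lemma}

\begin{proof}
For $j\in\N$, let $O_j$ be the open set of all $z\in Z$ for which there exists $y\in E$ with
\[
(W-z)(y)>\sup\big\{(W-z)(x)\,\big|\,d(x,y)\geq1/j\big\}.
\]
If $z\in Z$, $\lambda>0$, and $(W-z)(y)>\sup(W-z)-\lambda$, then $z-\lambda b_{y,1/j}\in O_j$. Hence, $O_j$ is dense, and so is $\bigcap_jO_j$ by Baire's theorem. For $z$ in this intersection, every maximizing sequence of $W-z$ is a Cauchy sequence and thus converges to a maximizer. Interlacing two such sequences shows that their limits agree.
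\end{proof}

A maximum point carries information about earlier times, whereas the generator looks forward in time. The next lemma bridges this gap. It produces a single barrier that lies above a given function at one time and is reached again immediately afterwards, along a convergent sequence of points.

\begin{lemma}\label{lem:crossing}
Let $w\colon[t_0,t_1]\times E\to\R$ be bounded and continuous with
\[
\sup_{y\in E}w(t_0,y)<\sup w=0,
\]
and let $\eta>0$. Then, there exist $z\in Z$ with $|z|_Z\leq\eta$ and a convergent sequence $(s_n,y_n)\to(s_*,y_*)$ in $[t_0,t_1]\times E$ such that, for all $n\in\N$,
\[
s_n>s_*,\qquad w(s_*,\cdot)\leq z,\qquad\text{and}\qquad w(s_n,y_n)\geq z(y_n).
\]
\end{lemma}

\begin{proof}
Let $m(\tau,z)$ be the supremum of $w-z$ over $[t_0,\tau]\times E$. We call $(z,s,y)\in Z\times(t_0,t_1]\times E$ a \emph{contact} if the restriction of $w-z$ to $[t_0,s]\times E$ has a strong maximum at $(s,y)$ with value $0$.

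We first claim that, if $m(\tau,z)>m(t_0,z)$ and $\gamma>0$, there is a contact $(z',s',y')$ with
\begin{equation}\label{eq:contact}
s'\leq\tau\quad\text{and}\quad|z'-z-m(\tau,z)|_Z<\gamma.
\end{equation}
The function $W:=\max_{s\in[t_0,\tau]}w(s,\cdot)$ is bounded and continuous. By Lemma \ref{lem:dgz}, there is $z''$ arbitrarily close to $z$ such that $W-z''$ has a strong maximum at some $y'$. We take it so close that $m(\tau,z'')>m(t_0,z'')$ and that $z':=z''+m(\tau,z'')$ satisfies the estimate in \eqref{eq:contact}. Let $s'$ be the smallest maximizer of $w(\cdot,y')$ on $[t_0,\tau]$. Then, $s'>t_0$ and $(w-z')(s',y')=m(\tau,z')=0$. Along a maximizing sequence of $w-z'$ in $[t_0,s']\times E$, the second components converge to $y'$. Every cluster point of the first components therefore maximizes $w(\cdot,y')$, and so equals $s'$. This proves the claim.

With $\tau=t_1$ and $z=0$, the claim gives a contact $(z_1,s_1,y_1)$ with $|z_1|_Z\leq\eta/2$. Suppose that a contact $(z_n,s_n,y_n)$ has been chosen. Since the maximum is strong,
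\[
w(\tau,y_n)-z_n(y_n)\leq m(\tau,z_n)<0\quad\text{for all }\tau\in[t_0,s_n),
\]
and the left-hand side tends to $0$ as $\tau\uparrow s_n$. For $\tau$ close to $s_n$, we may thus apply the claim to $z_n$ with $\gamma=-m(\tau,z_n)$. The resulting contacts satisfy $s'<s_n$ and $z'\leq z_n$, and $z'\to z_n$ in $Z$ as $\tau\uparrow s_n$. Moreover, $(w-z_n)(s',y')=(z'-z_n)(y')\to0$, which forces $y'\to y_n$. Hence, there is a contact $(z_{n+1},s_{n+1},y_{n+1})$ with
\[
s_{n+1}<s_n,\quad z_{n+1}\leq z_n,\quad|z_{n+1}-z_n|_Z\leq2^{-n-1}\eta,\quad d(y_{n+1},y_n)\leq2^{-n}.
\]
By completeness, $(z_n,s_n,y_n)$ converges to some $(z,s_*,y_*)$ with $|z|_Z\leq\eta$. For all $n$, we have $s_*<s_n$, $w(s_*,\cdot)\leq z_n$, and $w(s_n,y_n)=z_n(y_n)\geq z(y_n)$. The assertion follows.
\end{proof}

\section{Main results}\label{sec:main}

Our first theorem holds on arbitrary locally convex vector lattices. Part a) makes no assumption on the monotone semigroup. Part b) contains \cite[Theorem 3.1]{FN}, read as in Remark \ref{rem:basic} a).

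\begin{theorem}\label{thm:lattice}
Let $S$ be a monotone semigroup on $X$ with generator $L\colon D(L)\subset X\to Y$. Let $u$ be an orbit of $S$ and $\mu\in Y'_+$.
\begin{enumerate}[a)]
\item There is a countable set $N\subset(0,\infty)$, depending only on the real function $\mu u$, such that
\[
\Delta_u(t,\mu,f)=0\quad\text{for all }t\in(0,\infty)\setminus N\text{ and all }f\in D(L).
\]
\item If $S$ or $\widetilde S$ is $K$-convex for a strongly right-continuous family $K$, then $\Delta_u(t,\mu,f)=0$ for all $t>0$ and $f\in D(L)$.
\item If $S$ is $(p,\rho)$-contractive and $(f,\mu)$ is $p$-regular, then
\[
\Delta_u(t,\mu,f)\leq\rho(0+)\quad\text{for all }t>0.
\]
\end{enumerate}
In particular, a continuous orbit is a $D$-$M$-viscosity solution to \eqref{eq:cauchy} in case b) for all $D\subset D(L)$ and $M\subset Y'_+$, and in case c) whenever $\rho(0+)=0$ and all pairs in $D\times M$ are $p$-regular.
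\end{theorem}

\begin{proof}
Put $w(s):=\mu u(s)$ and $N:=N(w)\cup N(-w)$, which is countable by Lemma \ref{lem:young}. Let $\varphi$ touch $u$ from above at $(t,\mu)$ with $f:=\varphi(t)\in D(L)$. For $h\in(0,t)$, we have $u(t+h)=S(h)u(t)\leq S(h)f$ and $u(t-h)\leq\varphi(t-h)$. Since $w(t)=\mu f$, it follows that
\[
\limsup_{h\downarrow0}\frac{w(t+h)-w(t)}h\leq\mu Lf\quad\text{and}\quad\mu\varphi'(t)\leq\liminf_{h\downarrow0}\frac{w(t)-w(t-h)}h.
\]
Hence, $\mu\varphi'(t)>\mu Lf$ implies $t\in N(w)$. By reflection, a violation of the other inequality implies $t\in N(-w)$. This proves a). Parts b) and c) follow from Lemma \ref{lem:theta} and Remark \ref{rem:basic} b).
\end{proof}

Under Assumption \ref{ass:F}, we can decide the viscosity property at all times without any hypothesis on the maps $f\mapsto S(t)f$ other than monotonicity. Given $F\colon Z\times E\to[-\infty,\infty]$, we call $u\colon[0,\infty)\to X$ a \emph{subsolution for $F$} if $u$ is continuous and
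\[
\varphi'(t)(x)\leq F(\varphi(t),x)
\]
whenever $\varphi$ touches $u$ from above at $(t,\delta_x)$ and $\varphi(t)\in Z$. Supersolutions are defined symmetrically. If $Z\subset D(L)$ and $F(f,x)=Lf(x)$, the functions with both properties are the $Z$-$M$-viscosity solutions.

\begin{theorem}\label{thm:function}
Let Assumption \ref{ass:F} hold, let $S$ be a monotone semigroup on $X$, and let $F\colon Z\times E\to[-\infty,\infty]$ be upper semicontinuous.
\begin{enumerate}[a)]
\item If $\overline Lf(x)\leq F(f,x)$ for all $f\in Z$ and $x\in E$, then every continuous orbit is a subsolution for $F$.
\item Conversely, let $f\in Z$ with $\|S(h)f-f\|_\infty\to0$ as $h\downarrow0$. If the orbit of $f$ is a subsolution for $F$, then $\overline Lf(x)\leq F(f,x)$ for all $x\in E$.
\end{enumerate}
The same holds for supersolutions, lower semicontinuous $F$, and the inequality $\underline Lf(x)\geq F(f,x)$.
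\end{theorem}

\begin{proof}
By reflection, it is enough to treat subsolutions.

a) Let $u$ be a continuous orbit, and let $\varphi$ touch $u$ from above at $(t,\delta_x)$ with $f:=\varphi(t)\in Z$. Suppose that $F(f,x)<a<a'<\varphi'(t)(x)$ for some $a,a'\in\R$. Choose $\eta,r>0$ such that
\begin{equation}\label{eq:usc}
F(f+z,y)<a\quad\text{if }|z|_Z\leq3\eta\text{ and }d(y,x)\leq r.
\end{equation}
The functions $g_h:=(f-\varphi(t-h))/h$ converge to $\varphi'(t)$ in $X$ as $h\downarrow0$. By Assumption \ref{ass:F} (i), $(g_{h_n})$ is uniformly bounded and $g_{h_n}(x_n)\to\varphi'(t)(x)$ whenever $h_n\downarrow0$ and $x_n\to x$. After decreasing $r$, we therefore find $h_0\in(0,t)$ and $C\geq0$ with
\[
\|g_h\|_\infty\leq C\quad\text{and}\quad g_h(y)\geq a'\qquad\text{for }0<h\leq h_0\text{ and }d(y,x)\leq r.
\]
Choose $\lambda>0$ such that $z_0:=\lambda(1-b_{x,r})$ satisfies $|z_0|_Z\leq\eta$. Then, decrease $h_0$ so that $(C+|a|)h_0\leq\lambda/2$ and the constant functions $ah$ satisfy $|ah|_Z\leq\eta$ for $0\leq h\leq h_0$.

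On $[t-h_0,t]\times E$, consider the bounded continuous function
\[
w(s,y):=u(s,y)-f(y)-z_0(y)+a(t-s).
\]
We have $w(t,x)=0$. Since $u\leq\varphi$, we also have, for $0\leq h\leq h_0$,
\begin{equation}\label{eq:wbound}
w(t-h,y)\leq\begin{cases}-(a'-a)h&\text{if }d(y,x)\leq r,\\-\lambda/2&\text{if }d(y,x)>r.\end{cases}
\end{equation}
Thus, Lemma \ref{lem:crossing} applies. It provides $z\in Z$ with $|z|_Z\leq\min\{\eta,\lambda/4\}$ and points $(s_n,y_n)\to(s_*,y_*)$. As $w(s_n,y_n)\geq z(y_n)\geq-\lambda/4$, estimate \eqref{eq:wbound} gives $d(y_*,x)\leq r$. Put
\[
g:=f+z_0+z-a(t-s_*)\in Z\quad\text{and}\quad h_n:=s_n-s_*>0.
\]
The conclusions of Lemma \ref{lem:crossing} say that $u(s_*)\leq g$ and $u(s_n,y_n)\geq g(y_n)+ah_n$. Monotonicity and the semigroup property yield
\[
(S(h_n)g)(y_n)\geq\big(S(h_n)u(s_*)\big)(y_n)=u(s_n,y_n)\geq g(y_n)+ah_n.
\]
Hence, $a\leq\overline Lg(y_*)\leq F(g,y_*)$. Since $|g-f|_Z\leq3\eta$, this contradicts \eqref{eq:usc}.

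b) Let $u$ be the orbit of $f$, $x\in E$, and $a\in\R$ with $a>F(f,x)$. Choose $\eta,r>0$ such that
\begin{equation}\label{eq:usc2}
F(f+z,y)<a\quad\text{if }|z|_Z\leq3\eta\text{ and }d(y,x)\leq2r.
\end{equation}
Next, choose $\lambda>0$ such that $|\lambda(1-b_{y,r})|_Z\leq\eta$ for all $y\in E$ and $|c|_Z\leq\eta$ for all constants $c\in[-3\lambda,3\lambda]$. The function $\kappa(s):=\|u(s)-f\|_\infty+|a|s$ is locally bounded, and $\kappa\leq\lambda$ on $[0,2T]$ for some $T>0$. Let $\chi$ be a nondecreasing $\mathrm C^1$-function on $[0,\infty)$ with $\chi=0$ on $[0,T]$ and $\chi\geq\kappa$ on $[2T,\infty)$.

Fix $y_0\in E$ with $d(y_0,x)\leq r$, put $z_0:=\lambda(1-b_{y_0,r})$, and define
\[
w(s,y):=u(s,y)-f(y)-z_0(y)-as-\chi(s)\quad\text{for }s\geq0\text{ and }y\in E.
\]
Then, $w\leq\lambda$, and $w(s,y)\leq0$ if $s=0$, $s\geq2T$, or $d(y,y_0)\geq r$.

Suppose that $m:=\sup w>0$. Lemma \ref{lem:dgz}, applied to $\max_{s\in[0,2T]}w(s,\cdot)$, gives $z\in Z$ with $|z|_Z<\min\{\eta,m/2\}$ such that $w-z$ attains its maximum $c$ over $[0,2T]\times E$ at some point $(t,y)$. Since $c\geq m-\|z\|_\infty>\|z\|_\infty$, this is also the maximum over $[0,\infty)\times E$, and $w(t,y)>0$. In particular, $0<t<2T$ and $d(y,x)\leq2r$. The test function
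\[
\varphi(s):=f+z_0+z+as+\chi(s)+c
\]
touches $u$ from above at $(t,\delta_y)$. The constant
\[
at+\chi(t)+c=u(t,y)-f(y)-z_0(y)-z(y)
\]
lies in $[-3\lambda,3\lambda]$, so that $|\varphi(t)-f|_Z\leq3\eta$. The subsolution property and \eqref{eq:usc2} now give the contradiction
\[
a\leq a+\chi'(t)\leq F(\varphi(t),y)<a.
\]
Hence, $w\leq0$. Evaluating at $y_0$, we obtain $u(h,y_0)\leq f(y_0)+ah$ for all $h\in[0,T]$. Since $T$ does not depend on $y_0$, it follows that $\overline Lf(x)\leq a$.
\end{proof}

Thus, if all orbits are continuous for $\tau_X$ and for the supremum norm, the upper semicontinuous envelope of $\overline L$ on $Z\times E$ is the least upper semicontinuous function for which all orbits are subsolutions. We now express the results in terms of the generator $L$. Consider the condition
\begin{equation}\label{eq:U}
\frac{S(h)f-f}h\to Lf\quad\text{uniformly on compacts as }h\downarrow0\text{ for each }f\in Z.\tag{U}
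\end{equation}

\begin{corollary}\label{cor:generator}
Let Assumption \ref{ass:F} hold, and let $S$ be a monotone semigroup on $X$ with continuous orbits and $Z\subset D(L)$.
\begin{enumerate}[a)]
\item Let $(f,x)\mapsto Lf(x)$ be continuous on $Z\times E$. If \eqref{eq:U} holds, then every orbit is a $Z$-$M$-viscosity solution to \eqref{eq:cauchy}. The converse is true if $\|S(h)f-f\|_\infty\to0$ for all $f\in Z$, in particular, if $\tau_X$ is the topology of the supremum norm.
\item Let $E$ be locally compact and separable, let \eqref{eq:U} hold, and let each $S(t)$ be continuous from $Z$ to $\mathrm C(E)$, endowed with uniform convergence on compacts. Then, there is a dense $G_\delta$-set $D\subset Z$ such that every orbit is a $D$-$M$-viscosity solution to \eqref{eq:cauchy}.
\item Let $S$ be $(\|\cdot\|_\infty,\rho)$-contractive, and let $f\mapsto Lf(x)$ be continuous along lines in $Z$ for each $x\in E$. Then, every orbit $u$ satisfies $\Delta_u\leq\rho(0+)$ on $(0,\infty)\times M\times Z$.
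\end{enumerate}
\end{corollary}

\begin{proof}
a) Apply Theorem \ref{thm:function} with $F(f,x)=Lf(x)$, and recall that \eqref{eq:U} is equivalent to $\overline L=\underline L=L$ on $Z$.

b) The map $L\colon Z\to\mathrm C(E)$ is the pointwise limit of the continuous maps $n(S(1/n)-\mathrm{id})$, and $\mathrm C(E)$ is metrizable. By Baire's theorem on pointwise limits, the continuity points of $L$ form a dense $G_\delta$-set $D$. On $D\times E$, the function $(f,x)\mapsto Lf(x)$ agrees with its upper and lower semicontinuous envelopes on $Z\times E$. It remains to apply Theorem \ref{thm:function} a) to these envelopes.

c) By Theorem \ref{thm:lattice} c), it suffices to show that each $\delta_x$ is exposed by some $k\in Z$. Choose $c_j>0$ such that $k:=\sum_jc_jb_{x,1/j}$ converges in $Z$, and normalize so that $\sum_jc_j=1$. Then, $0\leq k\leq k(x)=1$, and $k(y_n)\to1$ implies $y_n\to x$. Let $0<h_n\to0$ and $g_n\to g$ in $X$. Choose $y_n$ at which $|k+h_ng_n|$ is within $h_n^2$ of its supremum. Since $(g_n)$ is uniformly bounded, $k(y_n)\to1$. For large $n$, we therefore have
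\[
1+h_ng_n(x)\leq\|k+h_ng_n\|_\infty\leq1+h_ng_n(y_n)+h_n^2.
\]
Both $g_n(x)$ and $g_n(y_n)$ tend to $g(x)$, so that $k$ exposes $\delta_x$.
\end{proof}

Theorem \ref{thm:function} needs bump functions in $Z$, and Corollary \ref{cor:generator} needs them in $D(L)$. They may be unavailable for equations with an unbounded linear drift, such as the one in \cite[Section 4.2]{FN}. Parts a) and b) of Theorem \ref{thm:lattice} impose no condition on the domain.

\section{Examples}\label{sec:examples}

Sections \ref{sec:hilbert} and \ref{sec:Lq} contain applications in which no convexity is assumed. In Sections \ref{sec:countable} and \ref{sec:counter}, we show that the main results are sharp.

\subsection{Fully nonlinear equations on Hilbert spaces}\label{sec:hilbert}

Let $H$ be a Hilbert space, $Z=\UCb^2(H)$, and let $X$ be either $\UCb(H)$ with the supremum norm or $\Cb(H)$ with the mixed topology. Let $G$ be a continuous real function on $H\times\R\times H\times\mathcal L(H)$. Suppose that $S$ is a monotone semigroup with continuous orbits such that, for each $f\in Z$,
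\[
\frac{(S(h)f)(x)-f(x)}h\to G\big(x,f(x),\nabla f(x),\nabla^2f(x)\big)
\]
uniformly on compacts. The right-hand side is continuous on $Z\times H$. By Corollary \ref{cor:generator} a), every orbit is a $Z$-$M$-viscosity solution to $\partial_tu=G(x,u,\nabla u,\nabla^2u)$. No convexity, growth, or Lipschitz condition on $G$ is involved.

For a concrete case outside the scope of \cite{FN}, let $\Phi_t(r):=\sgn(r)\big((\sqrt{|r|}-t)^+\big)^2$ be the semiflow of $r'=-2\sgn(r)\sqrt{|r|}$, and put
\[
(S(t)f)(x):=\Phi_t\Big(\sup_{\|y\|\leq t}f(x+y)\Big)\quad\text{for }f\in\UCb(H).
\]
The maps $\Phi_t$ are nondecreasing and $1$-Lipschitz, and hence commute with suprema. It follows that $S$ is a monotone semigroup with norm continuous orbits. For $f\in Z$, Taylor's theorem gives $\sup_{\|y\|\leq h}f(\cdot+y)=f+h\|\nabla f\|+O(h^2)$, so that the difference quotients converge uniformly to
\[
Lf=\|\nabla f\|-2\sgn(f)\sqrt{|f|}.
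\]
Thus, all orbits are $Z$-$M$-viscosity solutions.

Suppose that $S$ is $K$-convex, and let $h>0$. We have $S(h)0=S(h)c=0$ for the constant $c=h^2$. Writing $0=\frac1{1+c}c+\frac c{1+c}(-1)$, we obtain $K(h)(-1)\geq0$. Hence, $K$ is not strongly right-continuous. The same argument applies to $\widetilde S$.

\subsection{Quasi-contractions on \texorpdfstring{$L^q$}{Lq}}\label{sec:Lq}

Let $X=Y=L^q$ over a $\sigma$-finite measure space with $1<q<\infty$, and let $S$ be a monotone semigroup that is quasi-contractive for $p=\|\cdot\|_q$. Suppose that $D(L)$ contains a dense linear subspace $D$ on which $L$ is weakly continuous along lines. We claim that every orbit is a $D$-$Y'_+$-viscosity solution.

The orbits are continuous, since $D$ is dense and $S$ is quasi-contractive. The norm is Fr\'echet differentiable, and a unit vector $k$ exposes $Jk:=\sgn(k)|k|^{q-1}$. Let $f\in D$ and $R_n$ be as in \eqref{eq:Rn}. By Lemma \ref{lem:theta} c), $(Jk)R_n\to0$ for all unit vectors $k\in D$. These functionals are dense in the unit sphere of $Y'$, because $J$ maps the unit sphere of $Y$ continuously onto it. Moreover, $(R_n)$ is bounded by quasi-contractivity. Hence, $R_n\to0$ weakly, and Lemma \ref{lem:theta} a) proves the claim.

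\subsection{Every countable exceptional set occurs}\label{sec:countable}

Let $N=\{t_1,t_2,\dots\}\subset(0,\infty)$ be finite or countably infinite, listed without repetition. The function
\[
\gamma(s):=s+\sum_n2^{-n}\min\{s,t_n\}
\]
is a concave increasing bijection of $\R$, which is differentiable exactly outside $N$. On $X=Y=\R$, the formula $S(t)x:=\gamma(\gamma^{-1}(x)+t)$ defines a monotone semigroup. It consists of contractions by concavity. We have $D(L)=\R$ and $L\gamma(s)=\gamma'_+(s)$, and the orbit of $0$ is $\gamma$.

Take $\mu=\mathrm{id}$. At $t\notin N$, every touching test function has the derivative $\gamma'(t)$, so that the defect vanishes. At $t_n$, the tangent with slope $\gamma'_-(t_n)=L\gamma(t_n)+2^{-n}$ touches from above, so that the defect is positive. Thus, Theorem \ref{thm:lattice} a) cannot be improved, even for contractions. The example also shows that the continuity assumptions on $L$ in Theorem \ref{thm:lattice} c) and Corollary \ref{cor:generator} a) and c) cannot be dropped.

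\subsection{A Lipschitz semigroup none of whose orbits is a viscosity solution}\label{sec:counter}

Let $E=\R/\mathbb Z$, $X=\mathrm C(E)$ with the supremum norm, and $Y=\R^E$. We regard functions on $E$ as $1$-periodic functions on $\R$.

\begin{theorem}\label{thm:counter}
Let $0<\eps'<\eps$, and let $\omega\colon[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(0+)=0$. Then, there is a monotone semigroup $S$ on $X$ with the following properties.
\begin{enumerate}[(i)]
\item For all $t\geq0$ and $f,g\in X$, we have $t\leq S(t)f-f\leq(1+\eps)t$ and
\[
\|S(t)f-S(t)g\|_\infty\leq\|f-g\|_\infty+\eps\min\big\{t,\|f-g\|_\infty\big\}.
\]
\item If $f\in X$ satisfies $|f(x)-f(y)|\leq C\omega(|x-y|)$ for some $C\geq0$ and all $x,y\in\R$, then $f\in D(L)$ and $Lf=1$.
\item For every orbit $u$, there are $t>0$, $x\in E$, and a constant function $f$ with $\Delta_u(t,\delta_x,f)>\eps'$.
\end{enumerate}
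\end{theorem}

The idea is to let a rough profile push the initial value upwards. The profile rises with average speed greater than $1$, but its right derivative in time equals $1$ wherever a function with modulus $\omega$ can touch it from above.

\begin{proof}
Fix $\beta\in(\eps',\eps)$, and put $B:=\eps/\beta>1$ and $\alpha_n:=2^{-n}(1-1/B)$ for $n\geq1$. Then, $\prod_n(1-\alpha_n)^{-1}\leq B$.

\smallskip
\emph{Step 1: The profile.} Let $P_n$ be the continuous $1$-periodic function with $P_n(\vartheta)=-\vartheta$ on $[0,\alpha_n]$ that is affine on $[\alpha_n,1]$. Then,
\begin{equation}\label{eq:Pn}
-\alpha_n\leq P_n\leq-\alpha_n\dist(\cdot,\mathbb Z)\quad\text{and}\quad P_n=0\text{ on }\mathbb Z.
\end{equation}
The function $G_n:=\mathrm{id}+P_n$ is nondecreasing, has Lipschitz constant $(1-\alpha_n)^{-1}\leq2$, and is constant on $[j,j+\alpha_n]$ for each $j\in\mathbb Z$.

Starting from $V_0(t,x):=t$ and $q_0:=1$, we define functions on $\R^2$ recursively. Let $\Lambda_{n-1}$ be a Lipschitz constant of $V_{n-1}(t,\cdot)$, uniform in $t$. Choose an integer $q_n\geq2q_{n-1}$ with
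\begin{equation}\label{eq:qn}
2\Lambda_{n-1}/q_n\leq\alpha_n^3\quad\text{and}\quad\omega(4/q_n)\leq\alpha_n^3,
\end{equation}
and put
\begin{align*}
\vartheta_n(t,x)&:=V_{n-1}(t,x)-q_nx,\\
V_n(t,x)&:=V_{n-1}(t,x)+P_n(\vartheta_n(t,x))=G_n(\vartheta_n(t,x))+q_nx.
\end{align*}
Each $V_n$ is Lipschitz continuous and $1$-periodic in $x$. By \eqref{eq:Pn}, the sequence decreases uniformly to a continuous function $V=V_\infty$ with $|V(t,x)-t|\leq1$. The properties of the $G_k$ give
\begin{equation}\label{eq:time}
0\leq V_k(t+h,x)-V_k(t,x)\leq B\big(V_n(t+h,x)-V_n(t,x)\big)
\end{equation}
for $h\geq0$ and $0\leq n\leq k\leq\infty$. Taking $n=0$ shows that all $V_k$ are $B$-Lipschitz in $t$.

\smallskip
\emph{Step 2: Touching points.} Let $(t,x)\in\R^2$ and $C\geq0$ satisfy
\begin{equation}\label{eq:touch}
V(t,y)\leq V(t,x)+C\omega(|y-x|)\quad\text{for all }y\in\R.
\end{equation}
We claim that $V(t+h,x)-V(t,x)=O(h^2)$ as $h\downarrow0$.

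Fix $n\geq1$ and put $y_{n-1}:=x$. By \eqref{eq:qn}, the continuous function $\vartheta_k(t,\cdot)$ drops by at least $2-\alpha_k^3\geq1$ over every interval of length $2/q_k$. For $k\geq n$, we may thus choose successively $y_k\in[y_{k-1},y_{k-1}+2/q_k]$ with $\vartheta_k(t,y_k)\in\mathbb Z$. Then,
\[
V_k(t,y_k)=V_{k-1}(t,y_k)\geq V_{k-1}(t,y_{k-1})-\alpha_k^3.
\]
The limit $y:=\lim_ky_k$ satisfies $|y-x|\leq4/q_n$ and $V(t,y)\geq V_{n-1}(t,x)-2\alpha_n^3$. Let $d_n:=\dist(\vartheta_n(t,x),\mathbb Z)$. From \eqref{eq:Pn}, \eqref{eq:qn}, and \eqref{eq:touch}, we get
\[
\alpha_nd_n\leq V_{n-1}(t,x)-V_n(t,x)\leq V_{n-1}(t,x)-V(t,x)\leq(2+C)\alpha_n^3.
\]
Hence, $d_n\leq(2+C)\alpha_n^2$ for all $n\geq1$.

For small $h>0$, choose $n$ with $\alpha_n/4<Bh\leq\alpha_n/2$. Then, $n$ is large, so that $d_n\leq\alpha_n/2$. If $j$ is the integer nearest to $\vartheta_n(t,x)$, both $\vartheta_n(t,x)$ and $\vartheta_n(t+h,x)$ lie in $[j-d_n,j+\alpha_n]$. Since $G_n$ is constant on $[j,j+\alpha_n]$, it follows that $V_n(t+h,x)-V_n(t,x)\leq2d_n$. By \eqref{eq:time},
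\[
0\leq V(t+h,x)-V(t,x)\leq2B(2+C)\alpha_n^2\leq32B^3(2+C)h^2.
\]

\smallskip
\emph{Step 3: The semigroup.} For $s\in\R$, let $U(s):=s+\beta V(s,\cdot)\in X$. By \eqref{eq:time},
\begin{equation}\label{eq:Uspeed}
h\leq U(s+h)-U(s)\leq(1+\eps)h\quad\text{for all }h\geq0.
\end{equation}
For $f\in X$, let $\sigma(f)$ be the unique $s\in\R$ with $\min(f-U(s))=0$, that is, the largest $s$ with $U(s)\leq f$. The map $\sigma$ is monotone, and it is $1$-Lipschitz by \eqref{eq:Uspeed}. Define
\[
S(t)f:=(f+t)\vee U(\sigma(f)+t).
\]
Then, $S(t)$ is monotone and $S(0)f=f$. At a point where $f=U(\sigma(f))$, estimate \eqref{eq:Uspeed} gives $S(t)f=U(\sigma(f)+t)$. Therefore, $\sigma(S(t)f)=\sigma(f)+t$, and, again by \eqref{eq:Uspeed},
\[
S(s)S(t)f=(f+t+s)\vee\big(U(\sigma(f)+t)+s\big)\vee U(\sigma(f)+t+s)=S(t+s)f.
\]
Since $U(\sigma(f))\leq f$, we have $t\leq S(t)f-f\leq(1+\eps)t$, and hence $\|S(t)f-S(t)g\|_\infty\leq\|f-g\|_\infty+\eps t$. Both terms in the definition of $S(t)f$ are $(1+\eps)$-Lipschitz in $f$. This proves (i).

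\smallskip
\emph{Step 4: The generator.} Let $f$ be as in (ii), $s:=\sigma(f)$, and $x\in\R$. If $f(x)>U(s)(x)$, then $(S(h)f)(x)=f(x)+h$ for small $h$. If $f(x)=U(s)(x)$, then $U(s)\leq f$ implies \eqref{eq:touch} at $(s,x)$ with the constant $C/\beta$. By Step 2,
\[
(S(h)f)(x)=U(s+h)(x)=f(x)+h+O(h^2).
\]
This proves (ii).

\smallskip
\emph{Step 5: The defect.} Let $u$ be an orbit and $m(s):=\max u(s)$. By (i), $m$ is Lipschitz continuous. Since $u(s)\geq U(\sigma(u(0))+s)$, the function $m(s)-(1+\beta)s$ is bounded below, so that $m(s)-(1+\eps')s\to\infty$ as $s\to\infty$. For small $\eta>0$, the function $m(s)-(1+\eps')s-\eta s^2$ therefore attains its maximum $c$ over $[0,\infty)$ at some $t>0$. Let $x$ be a maximum point of $u(t)$. The spatially constant test function
\[
\varphi(s):=c+(1+\eps')s+\eta s^2
\]
touches $u$ from above at $(t,\delta_x)$, and $\varphi'(t)-L\varphi(t)=\eps'+2\eta t>\eps'$. This proves (iii).
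\end{proof}

\begin{remark}
With $\omega(r)=1/\log(e+1/r)$ for $r>0$, property (ii) covers all H\"older continuous functions. Assumption \ref{ass:F} holds with $Z=\mathrm C^\infty(E)$, the generator is constant on $Z$, and all orbits are Lipschitz continuous in the supremum norm. We draw three conclusions.
\begin{enumerate}[a)]
\item Condition \eqref{eq:U} in Corollary \ref{cor:generator} a) cannot be weakened to bounded pointwise convergence.
\item For every $\rho$ with $\rho(0+)>0$, the bound in Theorem \ref{thm:lattice} c) and Corollary \ref{cor:generator} c) is optimal. Indeed, for $\eps=\rho(0+)$, the semigroup is $(\|\cdot\|_\infty,\rho)$-contractive, and $\eps'<\eps$ is arbitrary. Hence, the hypotheses of these statements guarantee the viscosity inequalities if and only if $\rho(0+)=0$.
\item A Lipschitz bound $e^{ct}$ for $S(t)$ makes the defect in Corollary \ref{cor:generator} c) vanish, whereas a bound $Ce^{ct}$ does not for any $C>1$.
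\end{enumerate}
\end{remark}

\end{document}
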